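# The Complexity of Robust Schatten Norm Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Results of Luo, Sturm and Zhang turn a spectral norm bound on $B+AXC$, imposed for all $X$ in a spectral or Frobenius ball, into one linear matrix inequality. We determine how far this tractability extends among the Schatten norms. Fix $p,q\in[1,\infty]$, each rational or infinite. The task is to compute the largest Schatten $p$-norm of $B+AXC$ over the Schatten $q$-unit ball, given rational matrices $A,B,C$ and an accuracy written in binary. This can be done in polynomial time if $p=\infty$, if $p=q=2$, or if $q=1$ and $p$ is an even integer. We prove that it is NP-hard in every other case. For $q\ge2$ the hard cases are strongly NP-hard. If $p$ is finite and not an even integer, then NP-hardness already holds when $X$ is a single column.

**Keywords:** Robust Optimization, Schatten Norms, S-Lemma, Bi-Quadratic Forms, NP-Hardness.

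**AMS subject classification:** 15A60, 68Q17, 90C22.

## 1 Introduction

A matrix with unstructured uncertainty has the form $B+AXC$, where $A$, $B$ and $C$ are known, and the real matrix $X$ is only known to lie in a norm ball. Bounding such a matrix robustly involves two norms: one for the uncertainty and one for the result. This paper asks for which pairs of Schatten norms the robust bound can be checked efficiently.

In [11], Luo, Sturm and Zhang extended the S-lemma to robust quadratic matrix inequalities. After a congruence, their Theorem 3.5 expresses a robust spectral norm bound on $B+AXC$ as a linear matrix inequality (LMI); see also Petersen [13]. Their Propositions 3.4 and 3.6 show that it makes no difference whether $X$ ranges over the spectral ball or the Frobenius ball. A second tractable case is classical: if both norms are Frobenius norms, we have a trust region subproblem. Moreover, when $B=0$, Hölder's inequality for singular values solves the problem in closed form for every pair of Schatten norms. One might therefore expect many more tractable pairs.

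We show that, unless P = NP, there is exactly one further family among rational exponents: the uncertainty is bounded in the nuclear norm, and the result is measured in a Schatten norm of even order. For the two uncertainty sets of [11], the known cases are the only tractable ones, and the others do not even have a fully polynomial approximation scheme.

The closest earlier result is Shu's theorem [14] that the unbalanced Procrustes problem is NP-hard. That problem corresponds to one pair of norms, namely the Frobenius norm over the spectral ball, and we claim no novelty for the NP-hardness of this pair. Related results for orthogonality constraints appear in [9, 15]. Hardness theorems for norms of general linear maps, such as [5, 8], do not apply here, since the norm of $X\mapsto AXC$ is explicit. In our reductions the hard problem instead appears as a higher order term in an expansion of the worst-case norm. To our knowledge, the classification is new.

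Section 2 states the classification and settles the tractable cases. Section 3 treats a single uncertain column. Section 4 deals with the Frobenius ball and all larger balls, and Section 5 with the balls between the nuclear and the Frobenius ball. Section 6 draws consequences for robust optimization.

We write $\|M\|_p$ for the $\ell_p$-norm of the decreasingly ordered vector $\sigma(M)$ of singular values. Thus, in contrast with [11], $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the spectral norm. The Euclidean norm of a vector is $\|\cdot\|$. The symmetric matrices of order $n$ form the space $\mathcal S^n$, and $M\bullet M'=\operatorname{tr}M^TM'$. The symbols $\otimes$ and $\oplus$ denote the Kronecker product and the direct sum, and $\mathbf 1$ is the all-ones vector. All projectors are orthogonal projectors.

## 2 Robust Norm Inequalities

Throughout, $p,q\in[1,\infty]$ are fixed, and each is rational or infinite. Let
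$$\omega_{p,q}(A,B,C)=\max\{\|B+AXC\|_p \mid \|X\|_q\le1\}.$$
We study the following problem.

> $W(p,q)$: Given rational matrices $A,B,C$ and a rational $\varepsilon>0$, compute $\omega_{p,q}(A,B,C)$ with error at most $\varepsilon$.

Running time is measured in the bit length of the input, including $\varepsilon$. Hardness refers to polynomial-time Turing reductions. We call such a problem *strongly NP-hard* if it stays NP-hard when $1/\varepsilon$ and the magnitudes of the entries are polynomially bounded in the dimensions. This excludes a fully polynomial approximation scheme unless P = NP.

**Theorem 2.1.** *The complexity of $W(p,q)$ is as follows.*

| | $q=1$ | $1<q<2$ | $q=2$ | $2<q\le\infty$ |
|---|---|---|---|---|
| $p=\infty$ | polynomial | polynomial | polynomial | polynomial |
| $p=2$ | polynomial | NP-hard | polynomial | strongly NP-hard |
| $p=4,6,8,\dots$ | polynomial | NP-hard | strongly NP-hard | strongly NP-hard |
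| all other $p$ | NP-hard | NP-hard | strongly NP-hard | strongly NP-hard |

The theorem combines Proposition 2.3 and Lemma 2.4 with Theorems 3.3, 4.2, 4.3 and 5.2. For the positive part we use a result of Grigoriev and Pasechnik [7].

**Proposition 2.2.** *Fix $k$ and $d$. Given $Q_1,\dots,Q_k\in\mathbb Q[x_1,\dots,x_n]$ of degree at most two and $\pi\in\mathbb Q[y_1,\dots,y_k]$ of degree at most $d$, one can decide in polynomial time whether $\pi(Q_1(x),\dots,Q_k(x))=0$ has a real solution.*

**Proposition 2.3.** *$W(p,q)$ is solvable in polynomial time if $p=\infty$, if $p=q=2$, or if $q=1$ and $p$ is an even integer.*

**Proof.** By adding squared slack variables and summing squares, Proposition 2.2 extends to a fixed number of equations and inequalities in the $Q_i$. Using bisection, it therefore suffices to express a power of $\omega_{p,q}$ through a fixed number of quadratic functions.

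For $p=q=2$, both $\|B+AXC\|_2^2$ and $\|X\|_2^2$ are quadratic.

For $p=\infty$ and any $q$, the vector $w=XCv$ ranges over the ball of radius $\|Cv\|$. Hence
$$\omega_{\infty,q}^2=\max\{\|Bv+Aw\|^2\mid \|v\|^2=1,\ \|w\|^2\le\|Cv\|^2\}.$$

For $q=1$ and $p=2k$, convexity lets us take $X=uv^T$ with unit vectors $u,v$. Put $a=Au$ and $b=C^Tv$, and expand $\operatorname{tr}((B+ab^T)(B+ab^T)^T)^k$. Every nonconstant term is a product of at most $2k$ of the scalars
$$a^T(BB^T)^ja,\qquad b^T(B^TB)^jb,\qquad a^T(BB^T)^jBb\qquad(0\le j<k).$$
These are $3k$ quadratic forms in $(u,v)$. **Q.E.D.**

Our reductions start from a graph on $n$ vertices and use the following conventions.

First, since $\|X\|_\infty\le1$, changing the data to $A',B',C'$ changes $\omega_{p,q}$ by at most
$$\|B-B'\|_p+\|A-A'\|_p\|C\|_\infty+\|A'\|_p\|C-C'\|_\infty.$$
We may therefore use irrational data that can be approximated in polynomial time, such as matrix square roots, and round at the end.

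Second, small and large parameters are chosen one after another. A constant implied by $O(\cdot)$ may depend on $n$ and on earlier choices, but not on the current parameter or the optimization variables. These constants are at most $2^{\operatorname{poly}(n)}$ in Theorems 3.3 and 5.2, and at most $\operatorname{poly}(n)$ in Section 4.

For Taylor remainders these bounds follow from Cauchy's integral formula. Let $f(s)=s^\alpha$ with $\alpha$ fixed. At matrices $Z\in\mathcal S^d$ with spectrum in $[1/t,t]$, the derivatives of $\operatorname{tr}f(Z)$ of any fixed order are polynomially bounded in $d$ and $t$. We also use the standard expansion [3, Chapter V]
$$\operatorname{tr}f(\Lambda+E)=\operatorname{tr}f(\Lambda)+\sum_if'(\lambda_i)E_{ii}+\frac12\sum_{i,j}f'[\lambda_i,\lambda_j]E_{ij}^2+O(\|E\|_2^3).\tag{1}$$
Here $\Lambda=\operatorname{diag}(\lambda_i)\succ0$, and $f'[s,t]$ is the divided difference of $f'$, with $f'[s,s]=f''(s)$.

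**Lemma 2.4.** *If $W(2,q)$ is NP-hard, or strongly NP-hard, then so is $W(p,q)$ for every finite $p$. The reduction leaves $C$ unchanged.*

**Proof.** Let $M=B+AXC$ have $k$ columns. For $\delta\|M\|_2\le1$,
$$\left\|\begin{bmatrix}I\\ \delta B\end{bmatrix}+\begin{bmatrix}0\\ \delta A\end{bmatrix}XC\right\|_p^p=\operatorname{tr}(I+\delta^2M^TM)^{p/2}=k+\frac p2\delta^2\|M\|_2^2+O(\delta^4\|M\|_2^4).$$
It suffices to take $1/\delta$ polynomial in $1/\varepsilon$, the dimensions and the magnitude of the data. **Q.E.D.**

Finally, let $\kappa$ be the clique number of the graph, and let $\sum_{i\sim j}$ run over ordered pairs of adjacent vertices. The theorem of Motzkin and Straus [12] says that
$$\max_{\|x\|=1}\varphi(x)=1-\frac1\kappa,\qquad\text{where }\varphi(x)=\sum_{i\sim j}x_i^2x_j^2.\tag{2}$$
Knowing this maximum within $1/(3n^2)$ determines $\kappa$. Computing $\kappa$ is NP-hard even for regular graphs, because the stable set problem is NP-hard for cubic graphs [6].

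## 3 A Single Uncertain Column

We begin with a construction that is used in all three hardness sections. It builds prescribed quadratic forms into a kernel of large rank, while cancelling a few unwanted linear terms.

**Lemma 3.1.** *Let $K\in\mathcal S^L$ and $\phi_1,\dots,\phi_k\in\mathbb R^L$ be rational, let $\varsigma=\pm1$, and suppose that $\varsigma K$ has at least $N+k+1$ positive eigenvalues. Given rational $T_1,\dots,T_N\in\mathcal S^n$, one can compute in polynomial time a number $\mu\ge1$ and matrices $P_1,\dots,P_L\succeq I$ such that*
$$\sum_a\phi_{ja}(P_a-\mu I)=0\qquad(j=1,\dots,k),\tag{3}$$
$$\sum_{a,b}K_{ab}\,P_a\otimes P_b=\mu^2(\mathbf 1^TK\mathbf 1)\,I\otimes I+\varsigma\sum_lT_l\otimes T_l.\tag{4}$$

**Proof.** Symmetric Gaussian elimination gives a rational subspace of dimension $N+k+1$ on which $\varsigma K$ is positive definite. Intersect it with the orthogonal complement of $\phi_1,\dots,\phi_k,K\mathbf 1$. In the intersection, Gram–Schmidt orthogonalization gives $w_1,\dots,w_N$ that are orthonormal for $\varsigma K$. Before normalization, these vectors are rational and of polynomial bit length. Now put
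$$P_a=\mu I+\sum_lw_{la}T_l,\qquad \mu=1+\sum_{l,a}|w_{la}|\,\|T_l\|_2.$$
Both identities follow by expansion. **Q.E.D.**

Identity (4) remains valid when $\otimes$ is replaced by any bilinear function.

**Lemma 3.2.** *Fix a rational $\alpha>0$ that is not an integer. For each $N$ there is a sign $\varsigma$, computable in time polynomial in $N$, with the following property. Given rational $T_1,\dots,T_N\in\mathcal S^n$, one can compute in polynomial time a diagonal matrix $\Lambda\succeq I$ of order $d=(2N+4)n$, a matrix $F\in\mathbb R^{d\times n}$ and numbers $c_1,c_2$ such that*
$$\operatorname{tr}(\Lambda+\delta F\Pi F^T)^\alpha=\operatorname{tr}\Lambda^\alpha+(c_1\delta+c_2\delta^2)\operatorname{tr}\Pi+\varsigma\delta^2\sum_l\operatorname{tr}(T_l\Pi T_l\Pi)+O(\delta^3)\tag{5}$$
*for all projectors $\Pi\in\mathcal S^n$ and $0<\delta\le1$. The implied constant has polynomial bit length. For fixed $N$ it is polynomially bounded in $n$ and $\max_l\|T_l\|_2$. If $\alpha=1/2$, then $\varsigma=-1$.*

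**Proof.** Let $L=2N+4$, let $\beta$ be the denominator of $\alpha$, and put $\lambda_a=a^\beta$ for $a=1,\dots,L$. With $f(s)=s^\alpha$, the Loewner matrix $K_{ab}=\frac12f'[\lambda_a,\lambda_b]$ is rational.

This matrix is nonsingular. We recall the argument of Bhatia, Friedland and Jain [4]. If $Kz=0$, then the function
$$\Big(\prod_a(s-\lambda_a)\Big)\sum_bz_b\frac{s^{\alpha-1}-\lambda_b^{\alpha-1}}{s-\lambda_b}=s^{\alpha-1}\pi_1(s)-\pi_2(s)$$
vanishes to order two at each $\lambda_a$. Here $\pi_1,\pi_2$ are polynomials of degree less than $L$. Since $\alpha$ is not an integer, the right side is a combination of $2L$ distinct real powers of $s$. By Descartes' rule, a nontrivial such combination has at most $2L-1$ positive zeros, counted with multiplicity. Hence $\pi_1=\sum_bz_b\prod_{a\ne b}(s-\lambda_a)$ is zero, and so $z=0$.

Consequently, $\varsigma K$ has at least $N+2$ positive eigenvalues for some sign $\varsigma$. For $\alpha=1/2$ we have $K_{ab}=-1/(4ab(a+b))$, which is negative definite.

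Apply Lemma 3.1 with the single vector $\phi_1=(f'(\lambda_a))_a$. Let $\Lambda=\bigoplus_a\lambda_aI_n$, and obtain $F$ by stacking the matrices $P_a^{1/2}$. By (1), the coefficients of $\delta$ and $\delta^2$ on the left of (5) are
$$\sum_af'(\lambda_a)\operatorname{tr}(P_a\Pi)\qquad\text{and}\qquad\sum_{a,b}K_{ab}\operatorname{tr}(P_a\Pi P_b\Pi).$$
Thus (3) and (4) give (5). The remainder constant is polynomial in $d$, $\|\Lambda\|_2$ and $\|F\|_2$. For fixed $N$, the vectors $w_l$ of Lemma 3.1 do not depend on the input, which gives the sharper bound. **Q.E.D.**

**Theorem 3.3.** *If $p$ is finite and not an even integer, then $W(p,q)$ is NP-hard for every $q$, even when $X$ is a single column.*

**Proof.** Use Lemma 3.2 with $\alpha=p/2$ and $N=n^2$, indexing the matrices by ordered pairs $(i,j)$. If $\varsigma=1$, let $T_{ij}=(e_ie_j^T+e_je_i^T)/2$ for adjacent pairs. If $\varsigma=-1$, use this formula for all other pairs, including those with $i=j$. Set the remaining $T_{ij}$ to zero. On the unit sphere, $\varsigma\sum(x^TT_{ij}x)^2$ equals $\varphi(x)$ or $\varphi(x)-1$, respectively.

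The matrix $M(x)=[\,\Lambda^{1/2},\ \sqrt\delta Fx\,]$ has the form $B+AxC$. Every Schatten norm of the column $x$ equals $\|x\|$. By convexity, the largest value of
$$\|M(x)\|_p^p=\operatorname{tr}(\Lambda+\delta Fxx^TF^T)^\alpha$$
on the unit ball is attained on the unit sphere. Now (5), with $\Pi=xx^T$, and (2) give
$$\omega_{p,q}^p=c(\delta)+\delta^2(1-1/\kappa)+O(\delta^3),$$
where $c(\delta)$ is known. A sufficiently small $\delta$ of polynomial bit length determines $\kappa$. **Q.E.D.**

Together with Proposition 2.3, this settles the case $q=1$.

## 4 The Frobenius Ball and Larger Balls

Theorem 3.3 says nothing about even $p$, and it may require exponentially small $\varepsilon$. For $q\ge2$ we remove both limitations. We first consider an auxiliary quartic problem.

**Lemma 4.1.** *Fix a real algebraic number $c\ne0$. Given $J,J',R\in\mathcal S^m$, it is strongly NP-hard to approximate the maximum of*
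$$\Psi(X)=c\|X\|_4^4+J\bullet XX^T+J'\bullet X^TX+\operatorname{tr}(RXRX^T)$$
*over $X\in\mathbb R^{m\times m}$ with $\|X\|_2=1$.*

**Proof.** We first show the same for
$$\max_{\|z\|=1}\ c\sum_iz_i^4+z^THz,\qquad H\in\mathcal S^m.\tag{6}$$
For $c>0$ this is a version of the hardness of the $2\to4$ norm [2].

Take a $d$-regular graph on $n$ vertices. By [1], one can construct a four-wise independent family of sign vectors $s_1,\dots,s_h\in\{\pm1\}^n$ of polynomial size. It satisfies
$$\frac1h\sum_k(s_k^Tx)^2=\|x\|^2,\qquad\frac1h\sum_k(s_k^Tx)^4=3\|x\|^4-2\sum_ix_i^4.$$
Let $V$ have the rows $(d/h)^{1/4}s_k^T$ and, for each edge $\{i,j\}$, the two rows $(e_i\pm e_j)^T$. For unit $x$ we get
$$\sum_k(Vx)_k^4=3d+6\varphi(x).$$
If $c<0$, apply this construction to the complementary graph instead, and append the rows $6^{1/4}e_i^T$. The sum then becomes $3(n-1-d)+6-6\varphi(x)$.

In both cases $V^TV$ is a positive multiple of $I$, of polynomial size. By (2), maximizing $c\sum z_i^4$ over the unit vectors in the range of $V$ is strongly NP-hard. Take $H$ to be $-\mu$ times the projector onto the orthogonal complement of this range. Then (6) differs from that maximum by $O(1/\mu)$, which proves the claim about (6).

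Next we reduce (6) to the problem in the lemma. Let
$$D=\operatorname{diag}(1,\dots,m),\qquad (J_1)_{ij}=|i-j|,\qquad (J_2)_{ij}=\tfrac12|i-j|H_{ij},\qquad \ell_{ij}(z)=z_j+\tfrac12H_{ij}z_i.$$
There is a diagonal matrix $J_0$ with
$$z^TJ_0z+\sum_{i\ne j}\ell_{ij}(z)^2=z^THz.$$
For large $\nu$, put
$$R=\sqrt2\,\nu D,\qquad J=-\nu^2D^2+\nu J_1+J_0,\qquad J'=-\nu^2D^2+\nu J_2.$$
The terms of order $\nu^2$ in $\Psi$ add up to $-\nu^2\|DX-XD\|_2^2$. Write $X=\operatorname{diag}(z)+Y$, where $Y$ has zero diagonal, and let $\xi_{ij}=\nu|i-j|Y_{ij}$. Then
$$\Psi(X)=c\sum_iz_i^4+z^TJ_0z+\sum_{i\ne j}\big(2\xi_{ij}\ell_{ij}(z)-\xi_{ij}^2\big)+O(\nu\|Y\|_2^2+\|Y\|_2).$$

Comparison with a diagonal $X$ shows that a maximizer has $\|Y\|_2=O(1/\nu)$. In that region the error term is $O(1/\nu)$, and $\|z\|=1-O(\nu^{-2})$. The sum over $i\ne j$ is at most $\sum_{i\ne j}\ell_{ij}(z)^2$, with equality for $\xi_{ij}=\ell_{ij}(z)$. Conversely, for any unit $z$ we may make this choice of $\xi$ and then normalize $X$. Hence $\max\Psi$ equals (6) up to $O(1/\nu)$. **Q.E.D.**

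**Theorem 4.2.** *$W(p,2)$ is strongly NP-hard for every finite $p\ne2$.*

**Proof.** Let $\alpha=p/2\ne1$. For $Z_{ab}=A_aXC_b$ with $a,b\in\{1,2\}$, the matrix
$$M=\begin{bmatrix}I&0&\delta Z_{11}&\delta Z_{12}\\0&2I&\delta Z_{21}&\delta Z_{22}\\0&0&0&I\end{bmatrix}$$
has the form $B+AXC$. All blocks have order $m$. By convexity, we may assume that $\|X\|_2=1$.

Changing the signs of the last two block columns and the last block row shows that $\|M\|_p$ is even in $\delta$. Applying (1) to $MM^T$ gives
$$\|M\|_p^p=m(2+4^\alpha)+\delta^2\sum_{a,b}h_{ab}\|Z_{ab}\|_2^2+\delta^4\Omega(Z)+O(\delta^6),\tag{7}$$
where $\Omega$ is a quartic form in the four blocks, and
$$(h_{ab})=\alpha\begin{bmatrix}1&\alpha\\4^{\alpha-1}&(4^\alpha-1)/3\end{bmatrix}.$$
This matrix has positive entries. It is nonsingular, because $s^\alpha$ is strictly convex or strictly concave, so its mean slope on $[1,4]$ differs from its slope at $4$.

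Let $\theta_1=1$ and $\theta_2=\theta\ge0$. If $Z_{ab}=\sqrt{\theta_a\theta_b}\,X$, then a singular value decomposition of $X$ splits $M$ into $m$ instances of the scalar case. Hence $\Omega(Z)=c(\theta)\|X\|_4^4$, where $c(\theta)$ is continuous and independent of $m$. Since $c(0)=\alpha(\alpha-1)/2\ne0$, we can fix a rational $\theta>0$, depending only on $p$, for which the algebraic number $c=c(\theta)$ is nonzero.

Now let $J,J',R$ be an instance of Lemma 4.1. Put
$$\gamma_a=\theta_a\sum_bh_{ab}\theta_b>0,\qquad S=(1/\gamma_1+1/\gamma_2)^{-1/2}R,$$
$$U_1=I+\frac{\delta S+\delta^2J}{\gamma_1},\qquad U_1'=I+\frac{\delta S+\delta^2J'}{\gamma_1},\qquad U_2=U_2'=I-\frac{\delta S}{\gamma_2}.$$
Define $Q_1,Q_2$ by the nonsingular system $\theta_a\sum_bh_{ab}Q_b=\gamma_aU_a'$. Then $Q_b=\theta_bI+O(\delta)$. For small $\delta$ we may therefore take $A_a=(\theta_aU_a)^{1/2}$ and $C_b=Q_b^{1/2}$.

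With this choice, $\Omega(Z)=c\|X\|_4^4+O(\delta)$. In the quadratic part of (7), the terms of order $\delta$ cancel:
$$\begin{aligned}\sum_{a,b}h_{ab}\|Z_{ab}\|_2^2&=\sum_a\gamma_a\operatorname{tr}(U_aXU_a'X^T)\\&=\gamma_1+\gamma_2+\delta^2\big(J\bullet XX^T+J'\bullet X^TX+\operatorname{tr}(RXRX^T)\big)+O(\delta^3).\end{aligned}$$
It follows that
$$\omega_{p,2}^p=m(2+4^\alpha)+(\gamma_1+\gamma_2)\delta^2+\delta^4\max_{\|X\|_2=1}\Psi(X)+O(\delta^5).$$
An inverse polynomial $\delta$ completes the reduction. **Q.E.D.**

For $q=\infty$, the problem in the next theorem is the unbalanced Procrustes problem, whose NP-hardness is due to Shu [14]. We give one proof, with an inverse polynomial gap, for all $q>2$.

**Theorem 4.3.** *For $2<q\le\infty$, the problem $W(2,q)$ is strongly NP-hard, even with $C=I$.*

**Proof.** We reduce from the maximum cut problem [6]. Let $G$ be the adjacency matrix of the graph, and put
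$$T_1=\nu\operatorname{diag}(1,\dots,n,-1,\dots,-n),\qquad T_2=G\oplus G,\qquad T=T_1^2+T_2^2.$$
For a projector $\Pi\in\mathcal S^{2n}$ of rank $n$, let $S=2\Pi-I$ and
$$e(\Pi)=\sum_{l=1}^2\|T_lS+ST_l\|_2^2=8\sum_{l=1}^2\operatorname{tr}(T_l\Pi T_l\Pi)-8\,T\bullet\Pi+4\operatorname{tr}T.$$

Suppose that $S=\left[\begin{smallmatrix}0&D\\D&0\end{smallmatrix}\right]$ with a diagonal sign matrix $D$. Then the first summand vanishes, and the second is $16$ times the number of edges that $D$ leaves uncut. At a minimizer of $e$, the first summand forces all entries of $S$ outside this pattern to be $O(1/\nu)$. Since $S^2=I$, the remaining entries are within $O(1/\nu)$ of $\pm1$. Thus, for polynomially large $\nu$, knowing $\min e$ within $1$ determines the maximum cut.

Lemma 3.2, with $\alpha=1/2$ and $N=2$, gives $\Lambda$ of order $d=16n$ and $F$ such that
$$\operatorname{tr}(\Lambda+\delta F\Pi F^T)^{1/2}+\delta^2\,T\bullet\Pi=c(\delta)-\frac{\delta^2}8e(\Pi)+O(\delta^3),\tag{8}$$
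where $c(\delta)$ is known. Fix a sufficiently small inverse polynomial $\delta$. It remains to express the maximum of the left side of (8) through $W(2,q)$.

Let $k=d+n$, $E=I_d\oplus0_{2n}$ and $s=q/2>1$. For $X\in\mathbb R^{(d+2n)\times k}$ with $\|X\|_q\le1$, put $Y=XX^T$. The vector $\lambda$ of the $k$ largest eigenvalues of $Y$ lies in the unit ball of $\ell_s$, and
$$(I+E)\bullet Y\le2\sum_{i\le d}\lambda_i+\sum_{d<i\le k}\lambda_i.$$
On that ball the right side has a unique maximizer. Its first $d$ coordinates equal $y_1$ and its last $n$ equal $y_2$, where $y_1/y_2=2^{1/(s-1)}$. For $s=\infty$ we have $y_1=y_2=1$. The resulting bound $b=2dy_1+ny_2$ is attained by every matrix
$$Y=y_1I_d\oplus y_2\Pi,\qquad\Pi\text{ a projector of rank }n.\tag{9}$$

We claim that $(I+E)\bullet Y\ge b-\eta$ puts $Y$ within $O(\eta^\zeta)$ of a matrix (9), where $\zeta>0$ depends only on $q$. For finite $s$, Clarkson's inequalities put $\lambda$ within $O(\eta^{2\zeta})$ of the maximizer, for some $\zeta\in(0,1/2]$. For $s=\infty$ this is immediate. Hence $Y$ is within $O(\eta^{2\zeta})$ of
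$$Y'=(y_1-y_2)\Pi_d+y_2\Pi_k,$$
where $\Pi_j$ projects onto the first $j$ eigenvectors of $Y$. Moreover,
$$b-(I+E)\bullet Y'=\tfrac12(y_1-y_2)\|\Pi_d-E\|_2^2+y_2\|(I-\Pi_k)E\|_2^2.$$
So $(y_1-y_2)(\Pi_d-E)=O(\eta^\zeta)$, and $\Pi_k=I_d\oplus\Pi'+O(\eta^\zeta)$ for a symmetric $\Pi'$. Comparing eigenvalues shows that $\Pi'$ is within $O(\eta^\zeta)$ of a projector of rank $n$. This proves the claim.

Now let $H^T=[\,(\Lambda/y_1)^{1/2},\ (\delta/y_2)^{1/2}F\,]$, and maximize
$$\mu(I+E)\bullet XX^T+\frac{\delta^2}{y_2}(0_d\oplus T)\bullet XX^T+[\,H,\ 0\,]\bullet X\tag{10}$$
over $\|X\|_q\le1$. The quadratic part is positive definite, so completing the square turns (10) into $\|B+AX\|_2^2$ minus a known constant.

Replacing $X$ by $XU$ with $U$ orthogonal affects only the last term. The best $U$ turns that term into $\operatorname{tr}(H^TYH)^{1/2}$, which is Hölder continuous in $Y$ with a polynomial constant. At the matrices (9), the last two terms then equal the left side of (8). At a maximizer of (10), the claim applies with $\eta=O(1/\mu)$. Therefore the maximum of (10) is $\mu b$, plus the maximum of (8), plus $O(\mu^{-\zeta/2})$. A polynomially large $\mu$ completes the reduction. **Q.E.D.**

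## 5 Between the Nuclear and the Frobenius Ball

Let $1<q<2$, $r=q/(q-1)>2$ and $\alpha=r/2$. We shall pass to a problem with the dual exponent $r$, whose maximizers are rank-one matrices $uv^T$. A small linear perturbation then produces a prescribed bi-quadratic form in $(u,v)$ at fourth order. The expansion is an instance of Lyapunov–Schmidt reduction.

For $W\in\mathbb R^{m\times m}$ and $\gamma>0$, define
$$\tau(W)=\operatorname{tr}(\gamma I+WW^T)^\alpha,\qquad\psi(W)=c\,\tau(W)^{1/r}=c\,\big\|[\,W,\ \sqrt\gamma I\,]\big\|_r,$$
where
$$\tau_0=(1+\gamma)^\alpha+(m-1)\gamma^\alpha,\qquad c=2\tau_0^{1-1/r}(1+\gamma)^{1-\alpha}.$$
With this normalization,
$$\tfrac12\nabla\psi(W)=\Big(\frac{\tau(W)}{\tau_0}\Big)^{1/r-1}g(WW^T)W,\qquad g(s)=\Big(\frac{\gamma+s}{\gamma+1}\Big)^{\alpha-1}.\tag{11}$$
Note that $g(1)=1$ and $\theta:=g(0)\in(0,1)$. Let $\Phi_0=c\tau_0^{1/r}-1$.

**Lemma 5.1.** *There are $\gamma_0,c_0\in(0,1)$, depending only on $r$, such that $m\gamma\le\gamma_0$ implies*
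$$\psi(W)-\|W\|_2^2\le\Phi_0-c_0\|\sigma(W)-e_1\|^2\qquad\text{for all }W.$$

**Proof.** The left side is a function $\chi(\sigma)$ of the singular values, with $\chi(e_1)=\Phi_0$ and $\nabla\chi(e_1)=0$. As $m\gamma\to0$, we have $c\to2$ and $\Phi_0\to1$.

Put $\beta(s)=(\gamma+s^2)^{\alpha-1}s$ and $b=(\beta(\sigma_i))_i$. Then
$$\nabla^2\chi=c\,\tau^{1/r-1}\Big(\operatorname{diag}(\beta'(\sigma_i))-\frac{r-1}\tau bb^T\Big)-2I.$$
As $\sigma\to e_1$ and $m\gamma\to0$, both terms in the bracket tend to $(r-1)e_1e_1^T$ in spectral norm, uniformly in $m$. So for small $\gamma_0$ we have $\nabla^2\chi\preceq-I$ on a ball around $e_1$ whose radius depends only on $r$. This proves the inequality on that ball.

Outside the ball, let $t=\|\sigma\|$. We have
$$\tau^{1/r}\le\sigma_1^{1-2/r}t^{2/r}+\sqrt{m\gamma},\qquad\|\sigma-e_1\|^2=t^2-2\sigma_1+1\le(1+t)^2.$$
On $0\le\sigma_1\le t$, the two-variable function $2\sigma_1^{1-2/r}t^{2/r}-t^2$ is at most $2t-t^2$, and it equals $1$ only at $(1,1)$. By compactness and its behaviour for large $t$, it is at most $1-2c_0(1+t)^2$ outside the ball, for some $c_0\in(0,1/2)$. After decreasing $\gamma_0$, we obtain $\chi(\sigma)\le\Phi_0-c_0(1+t)^2$ there. **Q.E.D.**

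**Theorem 5.2.** *$W(2,q)$ is NP-hard for $1<q<2$.*

**Proof.** *The instance.* Let $T_1,\dots,T_N$ be the matrices $(e_ie_j^T+e_je_i^T)/2$ for the ordered adjacent pairs of the graph. By (2) and the Cauchy–Schwarz inequality, as in [10],
$$\max_{\|u\|=\|v\|=1}\sum_l(u^TT_lu)(v^TT_lv)=1-\frac1\kappa.\tag{12}$$

Put $L=N+5$ and $m=(L+1)n$. Let $\rho_a=a+1$ for $a=1,\dots,L$, and let
$$R=I_n\oplus\rho_1I_n\oplus\dots\oplus\rho_LI_n.$$
Choose an inverse polynomial $\gamma\le\gamma_0/m$ such that $\theta$ is rational. It suffices to make $(1+\gamma)/\gamma$ a perfect power whose exponent is the denominator of $\alpha$.

The rational matrix
$$K_{ab}=\frac1{a^2b^2(\rho_a\rho_b-\theta)}=\frac1{a^2b^2}\sum_{j\ge0}\frac{\theta^j}{(\rho_a\rho_b)^{j+1}}$$
is positive definite, because Vandermonde matrices with distinct nodes are nonsingular. Apply Lemma 3.1 with $\varsigma=1$ and the four vectors whose $a$-th entries are
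$$(\rho_a-1)^{-1},\quad(\rho_a-1)^{-2},\quad(\rho_a-\theta)^{-1},\quad(\rho_a-\theta)^{-2}.$$
By partial fractions, (3) also holds for the entries $(\rho_a-1)^{-1}(\rho_a-\theta)^{-1}$.

Stack the matrices $P_a^{1/2}$ to form $F$. With respect to $\mathbb R^m=\mathbb R^n\oplus\mathbb R^{Ln}$, define
$$H=\begin{bmatrix}0&F^T\\F&0\end{bmatrix},\qquad\Phi(W)=\psi(W)-W\bullet RWR,\qquad V(\delta)=\max_W\ \Phi(W)+2\delta H\bullet W.$$

By duality of Schatten norms, $\psi(W)$ is the maximum of $c\,X_1\bullet W+c\sqrt\gamma\operatorname{tr}X_2$ over $\|[X_1,X_2]\|_q\le1$. Maximizing over $W$ first gives
$$V(\delta)=\max_{\|[X_1,X_2]\|_q\le1}\big\|R^{-1/2}(\tfrac c2X_1+\delta H)R^{-1/2}\big\|_2^2+c\sqrt\gamma\operatorname{tr}X_2.$$
For the data
$$A=\tfrac c2R^{-1/2},\qquad B=[\,\delta R^{-1/2}HR^{-1/2},\ \eta^{-1}\sqrt\gamma R^{1/2}\,],\qquad C=R^{-1/2}\oplus\eta I,$$
we thus have $\omega_{2,q}^2=V(\delta)+\eta^{-2}\gamma\operatorname{tr}R+O(\eta^2)$. So an algorithm for $W(2,q)$ computes $V(\delta)$ to any polynomial number of bits.

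*The unperturbed problem.* Let $\mathcal M$ be the compact manifold of matrices $uv^T$, where $u,v$ are unit vectors in the first summand $\mathbb R^n$. Let $\bar W$ agree with $W$ on the leading $n\times n$ block and be zero elsewhere. Then
$$W\bullet RWR\ge\|W\|_2^2+\|W-\bar W\|_2^2,\qquad\operatorname{dist}(W,\mathcal M)\le2\|W-\bar W\|_2+\|\sigma(W)-e_1\|.$$
We have $\Phi=\Phi_0$ on $\mathcal M$, and Lemma 5.1 yields
$$\Phi(W)\le\Phi_0-\tfrac{c_0}5\operatorname{dist}(W,\mathcal M)^2.\tag{13}$$

At $W_0=uv^T\in\mathcal M$, write the Taylor expansion as
$$\Phi(W_0+Z)=\Phi_0-Z\bullet\mathcal LZ+\psi_3(Z)+\psi_4(Z)+O(\|Z\|_2^5).$$
To differentiate (11) once or twice at $W_0$, we may replace $g$ by a polynomial with the same derivatives up to order two at $0$ and $1$. For a monomial $s^j$, the expression $g(WW^T)W$ is the word $WW^TW\cdots W$ of length $2j+1$.

Choose orthonormal eigenbases $\{x\}$ and $\{y\}$ of $R$ containing $u$ and $v$, respectively, with eigenvalues $\rho_x$ and $\rho_y$. Differentiating the words shows that each $xy^T$ is an eigenvector of $\mathcal L$. Its eigenvalue is:

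- $\rho_x\rho_y-1$, if exactly one of $x=u$ and $y=v$ holds;
- $\rho_x\rho_y-\theta$, if neither holds;
- a number independent of $u,v$, and at least $c_0/5$ by (13), if both hold.

In particular, the kernel of $\mathcal L$ is the tangent space of $\mathcal M$. On the normal space, $\mathcal L$ is bounded below by a positive constant depending only on $r$. We write $\mathcal L^+$ for its pseudo-inverse.

*The expansion of $V$.* The matrix $H$ is normal to $\mathcal M$ at $W_0$, and $H\bullet W_0=0$. By (13), a maximizer for $V(\delta)$ has the form $W_0+Z$, where $W_0$ is a nearest point of $\mathcal M$ and $Z=O(\delta)$ is normal.

For any $W_0\in\mathcal M$ and any such $Z$, put
$$Z_1=\mathcal L^+H,\qquad Z=\delta Z_1+Y,\qquad\Gamma=\tfrac12\nabla\psi_3(Z_1).$$
The objective becomes
$$\Phi_0+\delta^2H\bullet Z_1+\delta^3\psi_3(Z_1)+\delta^4\psi_4(Z_1)+2\delta^2\Gamma\bullet Y-Y\bullet\mathcal LY+O(\delta\|Y\|_2^2+\delta^5).$$
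Up to an error $O(\delta^5)$, the best normal $Y$ is $\delta^2\mathcal L^+\Gamma$. Therefore
$$V(\delta)=\Phi_0+\max_{u,v}\Big\{\delta^2H\bullet Z_1+\delta^3\psi_3(Z_1)+\delta^4\psi_4(Z_1)+\delta^4\,\Gamma\bullet\mathcal L^+\Gamma\Big\}+O(\delta^5).\tag{14}$$

*The constant terms.* Call a quantity *constant* if it is independent of $u,v$ and is unchanged when every $P_a$ is replaced by $\mu I$. The eigenvalues of $\mathcal L$ give
$$Z_1=\begin{bmatrix}0&U_u^T\\U_v&0\end{bmatrix},\qquad\text{where $U_v$ stacks the blocks }\ P_a^{1/2}\Big(\frac{vv^T}{\rho_a-1}+\frac{I-vv^T}{\rho_a-\theta}\Big).$$
By (3), $H\bullet Z_1$ is constant, and
$$U_v^TU_v=c_1vv^T+c_2(I-vv^T)$$
with constants $c_1,c_2$.

Let $O$ be orthogonal with $Ov=v'$. Then $U_vO^T$ and $U_{v'}$ have the same Gram matrix, so they differ by an orthogonal factor on the left. This remains true if $U_{v'}$ is formed with $\mu I$ in place of the $P_a$. The same applies to $u$. Hence any two pairs $(W_0,Z_1)$ are related by a map $Z\mapsto O_1ZO_2^T$, where $O_1,O_2$ are orthogonal and block diagonal for $\mathbb R^n\oplus\mathbb R^{Ln}$.

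These maps preserve $\psi$. So $\psi_3(Z_1)$ and $\psi_4(Z_1)$ are constant, and the maps carry the matrices $\Gamma$ to one another. On the leading block, where $R$ is the identity, they also match the eigenspaces of $\mathcal L$. The leading block of $\Gamma$ therefore contributes a constant to (14).

*The bi-quadratic term.* The matrix $\Gamma$ is the coefficient of $t^2$ in (11) at $W=W_0+tZ_1$. The scalar factor in (11) is $1+O(t^2)$, so it affects only the leading block of $\Gamma$.

A word with two factors $Z_1$ or $Z_1^T$, and all other factors $W_0$ or $W_0^T$, is block diagonal. Its trailing block vanishes unless the word begins and ends with $Z_1$. In that case the trailing block is $U_vvu^TU_u^T$. There is exactly one such word for each $j\ge1$, and none for $j=0$. Thus $\Gamma$ is block diagonal, with trailing block
$$(g(1)-g(0))\,(U_vv)(U_uu)^T.$$
On the $(a,b)$ sub-block, $\mathcal L$ is multiplication by $\rho_a\rho_b-\theta$. The trailing block therefore contributes
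$$(1-\theta)^2\sum_{a,b}K_{ab}(v^TP_av)(u^TP_bu)$$
to $\Gamma\bullet\mathcal L^+\Gamma$.

Let $V_0(\delta)$ be the value obtained when every $P_a$ is replaced by $\mu I$. It is also computable through $W(2,q)$. From (4), (12) and (14) we conclude that
$$V(\delta)-V_0(\delta)=\delta^4(1-\theta)^2(1-1/\kappa)+O(\delta^5).$$
All implied constants are polynomial in $m$, $1/\gamma$ and $\|F\|_2$, hence at most $2^{\operatorname{poly}(n)}$. A sufficiently small $\delta$ of polynomial bit length determines $\kappa$. **Q.E.D.**

This completes the proof of Theorem 2.1. The last reduction degenerates at both ends of its range, as it must. For $q=2$ the factor $1-\theta$ vanishes. As $q\to1$ with $\gamma$ fixed, $\theta\to0$ and $K$ tends to a matrix of rank one.

For $q<2$, our proofs may require exponentially small $\varepsilon$. We leave open whether any of the hard cases with $q<2$ has a fully polynomial approximation scheme.

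## 6 Applications in Robust Optimization

Consider first the quadratic matrix function of [11, Theorem 3.3],
$$\mathcal Q(X)=Q_0+X^TQ_1+Q_1^TX+X^TQ_2X.$$
The condition that $\mathcal Q(X)\succeq0$ for all $\|X\|_q\le1$ is described by the same LMI for every $q\ge2$. Indeed, [11, Proposition 3.4] shows this for $q=2$ and $q=\infty$, and the other balls lie between these two. If nonnegativity is instead measured by the trace, the choice of ball decides the complexity.

**Corollary 6.1.** *Approximating $\min\{\operatorname{tr}\mathcal Q(X)\mid\|X\|_q\le1\}$ takes polynomial time for $q=2$. It is strongly NP-hard for every fixed rational $q>2$ and for $q=\infty$.*

**Proof.** For $q=2$ only two quadratic functions occur, so the argument of Proposition 2.3 applies. For $q>2$, take $\mathcal Q(X)=-(B+AX)^T(B+AX)$ and use Theorem 4.3. **Q.E.D.**

A second consequence concerns the implementation errors studied in [11, Section 5]. Suppose that a matrix design $Y$ should make $AYC$ close to a target $B_0$, but is implemented as $Y+\Delta Y$ with $\|\Delta Y\|_q\le\delta$. Its worst-case residual is
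$$\max_{\|\Delta Y\|_q\le\delta}\|A(Y+\Delta Y)C-B_0\|_p=\omega_{p,q}(\delta A,\ AYC-B_0,\ C).$$
Theorem 2.1 therefore classifies the problem of evaluating a given design. For errors bounded in the Frobenius norm, evaluation takes polynomial time when the residual is measured in the spectral or the Frobenius norm. For every other rational $p$, unless P = NP, it has no exact reformulation, by LMIs or otherwise, that can be both constructed and solved in polynomial time.
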